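# The Limit of the Turbo Algorithm for Systems Defined by Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider compound systems whose components are finite sets of non-strict linear inequalities, with rational coefficients, on real variables. The turbo algorithm may shrink such components forever, and we ask whether they all remain nonempty in the limit. The answer is governed by the number of independent cycles of the (connected) communication graph. On a tree, the question is a linear program. With one cycle, we prove that the components on the cycle converge to the projections of the unrolled system, even when they are unbounded, and that the question is decidable and $\mathrm{P^{NP}}$-complete. Equivalently, the existence of a real solution to $Cx(n)+C'x(n+1)\ge c$, $n\in\mathbb Z$, is $\mathrm{P^{NP}}$-complete, whereas the problem indexed by $\mathbb N$ was recently shown to be NP-complete. The proof rests on a local-global criterion for nonnegative two-sided solutions of linear difference equations. With two or more cycles the question is undecidable, even when all variables lie in $[0,1]$.

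**Key-words:** turbo algorithm, constraint system, periodic linear program, covering tree, decidability

## 1 Introduction

A large constraint system is usually given as a collection of small components that share variables. The turbo algorithm exploits this form: each component repeatedly tells its neighbors which values of their shared variables it can still accept. Fabre [1] derived this procedure from a few axioms on composition and reduction. He showed that, for constraint systems with finitely many states, it reaches on any graph a limit that does not depend on the order of updates.

Finiteness excludes a basic example, linear inequalities on real variables. Messages are then polyhedra. They may shrink forever and may be unbounded, so the limit can be empty although no message ever is. One would like to know what the limit represents, and whether anything is left in it.

When only bounds on individual variables are propagated, the existence of a fixed point is a linear program [2]. With exact messages, a single cycle already unrolls into a periodic infinite problem, in the sense of [3]:

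$$Cx(n)+C'x(n+1)\ \ge\ c,\qquad n\in\mathbb Z. \tag{1}$$

With $\mathbb N$ in place of $\mathbb Z$, this is non-termination of a linear constraint loop, whose decidability was long open [4]. After the two-dimensional case [5], Karimov, Ouaknine and Worrell [6] settled it over the reals by showing that a solution, if one exists, can be chosen to be an exponential polynomial. The one-sided problem is NP-complete [7]. These results concern one direction of travel around the cycle, while the turbo algorithm combines both. The two half-lines can be solvable when (1) is not, and (1) can be solvable without any exponential polynomial solution. To our knowledge, the decidability of (1) was not known.

This paper determines, for every connected communication graph, the complexity of deciding whether the limit is nonempty. Throughout, variables are real and inequalities are non-strict with rational coefficients. Section 2 states the result. Section 3 treats one cycle. We identify the limit on the cycle, characterize the solvability of (1) by a condition at each positive real number, and deduce that (1) is complete for $\mathrm{P^{NP}}$, polynomial time with an NP oracle. It is therefore harder than the one-sided problem unless NP = coNP. Section 4 shows that a second cycle makes the question undecidable, even for bounded components.

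Two ingredients are borrowed. Gluing positive local data by Pólya's theorem comes from work on positive elements of polynomial modules [8, 9]. Encoding Boolean assignments as points of a parabola is due to Matsui [10]. We do not use the results of [6, 7].

## 2 Linear constraint systems and the survival problem

**Notations.** Inequalities between vectors hold coordinatewise. For an index set $J$, $W_J$ denotes the corresponding coordinates of a vector $W$, and $P_J$ the corresponding columns of a matrix $P$. An *exponential polynomial* is a finite sum of terms $p(n)\lambda^n$, where $p$ is a polynomial and $\lambda\neq0$ is called a base.

### 2.1 Definitions

A *linear system* $\mathcal S=\mathcal S_1\wedge\dots\wedge\mathcal S_N$ has components $\mathcal S_i\subseteq\mathbb R^{\mathcal V_i}$. Each is defined by finitely many non-strict rational linear inequalities on a finite variable set $\mathcal V_i$. Composition $\wedge$ is conjunction, and reduction $\Pi_{\mathcal V}$ is projection.

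The system comes with a communication graph $\mathcal G$ on $\{1,\dots,N\}$, in the sense of [1]. In particular, the components that contain a given variable form a connected subgraph. We assume $\mathcal G$ connected, write $\mathbf N(i)$ for the neighbors of $i$, and call $\gamma=|\text{edges}|-N+1$ its *number of cycles*.

**Algorithm A**

1. Initialization: $\mathcal M_{i,j}=\mathbb R^{\mathcal V_i\cap\mathcal V_j}$ on every oriented edge $(i,j)$.
2. Select oriented edges in any order, each infinitely often, and apply
$$\mathcal M_{i,j}:=\Pi_{\mathcal V_i\cap\mathcal V_j}\Big[\mathcal S_i\wedge\bigwedge_{k\in\mathbf N(i)\setminus j}\mathcal M_{k,i}\Big].$$

Messages decrease [1, lemma 7]. Let $\mathcal M^\infty_{i,j}$ be the intersection of the successive values of $\mathcal M_{i,j}$, and let $\mathcal S_i^\infty=\mathcal S_i\wedge\bigwedge_{k\in\mathbf N(i)}\mathcal M^\infty_{k,i}$.

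**Definition 1** *$\mathcal S$ survives iff $\mathcal S_i^\infty\ne\emptyset$ for every $i$.*

### 2.2 Unrolled systems

Let $\hat{\mathcal G}$ be the universal covering tree of $\mathcal G$. A *solution* on a subtree assigns a state of $\mathcal S_i$ to each copy of $i$, so that adjacent copies agree on their shared variables. A solution on all of $\hat{\mathcal G}$ is an *unrolled solution*.

**Lemma 1** *Whatever the order of updates, a state lies in $\mathcal S_i^\infty$ iff it extends to a solution on every ball of $\hat{\mathcal G}$ around a copy of $i$. Hence a system with an unrolled solution survives. The converse holds if $\gamma=0$ or if all components are bounded.*

**Proof.** Let $\mathcal M^{(k)}$ be the messages after $k$ parallel updates. By induction, $\mathcal M^{(k)}_{i,j}$ consists of the values that extend to the first $k$ levels of the branch behind $i$, seen from $j$. By monotonicity, the messages of A contain $\mathcal M^{(k)}$ after $k$ single updates. They are contained in $\mathcal M^{(k)}$ after $k$ periods that each update every edge. So $\mathcal M^\infty=\bigcap_k\mathcal M^{(k)}$, which gives the first claim. The converse follows from finiteness of $\hat{\mathcal G}$, or from compactness. □

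Let $F_\gamma$ be the free group on $a_1,\dots,a_\gamma$.

**Lemma 2** *Let $\mathcal G$ be a connected simple graph with $\gamma\ge1$ cycles, and let $Q_1,\dots,Q_\gamma\subseteq\mathbb R^d\times\mathbb R^d$ be rational polyhedra. One can build in polynomial time a linear system with communication graph $\mathcal G$ whose unrolled solutions correspond to the maps $x:F_\gamma\to\mathbb R^d$ satisfying*

$$(x(g),x(ga_j))\in Q_j,\qquad g\in F_\gamma,\ 1\le j\le\gamma. \tag{2}$$

*If every $Q_j$ lies in $[0,1]^{2d}$, all variables can be confined to $[0,1]$.*

**Proof.** Choose a spanning tree and orient the other edges $e_1,\dots,e_\gamma$. Give each vertex $i$ and each edge $e$ its own vector of $d$ variables, $X_i$ or $X_e$. Component $i$ operates on $X_i$ and on the vectors of its incident edges. It imposes $(X_i,X_e)\in Q_j$ if $e=e_j$ has tail $i$, and $X_e=X_i$ otherwise. No variable occurs in three components, so $\mathcal G$ is the only communication graph. An unrolled solution is constant on each copy of the spanning tree, and contracting these copies gives the Cayley graph of $F_\gamma$. In the bounded case, adding the bounds $0$ and $1$ on all variables changes no unrolled solution. □

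For $\gamma=1$, (2) is problem (1). Constraints involving a bounded number of consecutive indexes, or auxiliary variables, take this form after enlarging the state.

### 2.3 Examples

Both examples contain the constraints

$$h(n+1)=h(n)+1,\qquad z(n)\ge|h(n)|. \tag{3}$$

**Example 1.** Add $z(n+1)-2z(n)+z(n-1)\le0$. On either half-line, $h(n)=n$ and $z(n)=|n|$ form a solution. There is none on $\mathbb Z$, because a nonnegative concave sequence on $\mathbb Z$ is constant.

**Example 2.** Add instead $|z(n+1)-z(n)|\le1$. The same pair is now a solution on $\mathbb Z$. In every solution, the increments of $z$ have mean $+1$ towards $+\infty$ and mean $-1$ towards $-\infty$. An exponential polynomial bounded on $\mathbb Z$, even with complex bases, is a trigonometric polynomial and has equal means at both ends. So no solution is an exponential polynomial.

### 2.4 The survival problem

**Theorem 1** *Fix a connected simple graph $\mathcal G$ with $\gamma$ cycles. Deciding whether a linear system with communication graph $\mathcal G$ survives is*

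1. *possible in polynomial time if $\gamma=0$;*
2. *$\mathrm{P^{NP}}$-complete, under polynomial many-one reductions, if $\gamma=1$;*
3. *undecidable if $\gamma\ge2$, even when all variables are confined to $[0,1]$.*

*The upper bounds remain valid when $\mathcal G$ is part of the input. The existence of a real solution to (1), for rational $C,C',c$, is also $\mathrm{P^{NP}}$-complete.*

Case 1 follows from lemma 1 and linear programming. The next two sections prove the rest.

## 3 Systems with one cycle

### 3.1 Standard form

Cut one edge of the cycle. Then $\hat{\mathcal G}$ is a chain, indexed by $\mathbb Z$, of copies of the remaining tree. Write each variable of copy $n$ as a difference of two nonnegative variables, and add slack variables. Multiply constant terms by a new variable $w_1$ subject to $w_1(n)=w_1(n-1)$. The constraints become

$$Aw(n)+Bw(n-1)=0,\qquad w(n)\in\mathbb R^m,\ n\in\mathbb Z, \tag{4}$$

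with integer matrices $A,B$. The matrix $B$ involves only $w_1$ and the variables on the cut edge. An unrolled solution exists iff (4) has a solution $w\ge0$ with $w_1\ne0$.

We set $P(s)=A+sB$ and identify $w$ with the formal series $\sum_nw(n)s^n$, so that (4) reads $Pw=0$.

Let $\mathbb F_{t^+}$, $\mathbb F_{t^-}$ and $\mathbb F_\infty$ denote the field $\mathbb R(s)$ ordered by the sign just to the right of $t$, just to the left of $t$, and for large $s$. The theory of finite linear inequality systems [11] holds over any ordered field. By Farkas' lemma, a system over one of these fields is solvable if it is solvable in an ordered extension. It is also solvable if it has a real solution for every $s$ near the corresponding point, on the corresponding side.

We use three further standard facts.

**(F1)** For each of these orders and each index set $I$, there are polynomial vectors $H$ and $y$ with the following properties. One has $PH=0$, the row $q=yP$ vanishes outside $I$, and for each $i\in I$ one of $H_i,q_i$ is positive while the other is zero.

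Indeed, Tucker's theorem [12] says that a subspace and its orthogonal contain nonnegative vectors with complementary supports. Apply it to the projection of $\ker P$ on $I$, and multiply by the square of a common denominator.

**(F2)** Let $u=s-t$, and work over $\mathbb R(s)$ or $\mathbb R((u))$. If $Z$ is in the range of $P_J$ and $Z=O(u^{k+m})$, then $Z=P_JX$ for some $X=O(u^k)$.

Indeed, the minors of $P_J$ have degree at most $m$, so the nonzero entries of its Smith form at $t$ are powers $u^e$ with $e\le m$.

**(F3)** If a Laurent polynomial $f$ is positive on $(0,\infty)$, then $(1+s)^Mf$ has nonnegative coefficients for all large $M$ (Pólya [13, theorem 56]).

### 3.2 Convergence

The following lemma replaces compactness.

**Lemma 3** *Let $b$ be a real vector. Assume that, for every $k$, the congruence $PW\equiv b\pmod{s^k}$ has a power series solution $W^k$ with nonnegative coefficients. Then so does the equation $PW=b$.*

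**Proof.** Apply (F1) in $\mathbb F_{0^+}$ with $I=\{1,\dots,m\}$. Let $J=\{i:H_i\neq0\}$ and let $K$ be its complement. For $i\in K$ write $q_i=s^{k_i}g_i$, with $g_i(0)>0$.

For $M<k$, take the coefficient of $s^M$ in $\sum_{i\in K}q_iW_i^k\equiv yb$. It expresses $\sum_ig_i(0)w_i^k(M-k_i)$ in terms of the $w_i^k(l-k_i)$ with $l<M$, where coefficients of negative index are zero. By induction on $M$, each coefficient of $W_K^k$ stays bounded as $k\to\infty$. Along a subsequence, $W_K^k$ therefore converges coefficientwise to a series $W_K$ with nonnegative coefficients.

For fixed $k$, the nonnegative solutions modulo $s^k$ form a polyhedron, whose projection on the coordinates in $K$ is closed. So for every $k$ there is an $X^k$ with nonnegative coefficients such that

$$P_JX^k\equiv b-P_KW_K\pmod{s^k}.$$

The range of $P_J$ over $\mathbb R((s))$ is defined by linear equations. It is thus $s$-adically closed, and contains $b-P_KW_K$. For $i\in J$, let $d_i$ be the order of $H_i$ at $0$. By (F2), for large $k$ we can correct $X^k$ into an exact solution $W_J$ without changing its coefficients of degree less than $\max d_i$.

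Finally, replace $W$ by $W+\xi H$, with $\xi=\sum_{l\ge0}\xi_ls^l$. The coordinates in $K$ are unchanged. In coordinate $i\in J$, so are the coefficients of degree less than $d_i$. The coefficient of degree $d_i+l$ is a positive multiple of $\xi_l$ plus a quantity determined by $\xi_0,\dots,\xi_{l-1}$. Choosing $\xi_0,\xi_1,\dots$ successively large enough makes all coefficients nonnegative. □

**Theorem 2** *Let $\mathcal S$ be a linear system with $\gamma=1$, and let $i$ lie on the cycle. Then $\mathcal S_i^\infty$ is the set of states taken by unrolled solutions at a copy of $i$. In particular, $\mathcal S$ survives iff it has an unrolled solution.*

**Proof.** One inclusion is in lemma 1. Conversely, a state of $\mathcal S_i^\infty$ extends to every finite depth in each branch around a copy of $i$. Only the two branches along the cycle are infinite. Each is a one-sided chain, obtained by cutting the cycle at the edge that joins the branch to $i$. In the corresponding standard form its constraints read $PW=b$, where $b$ is determined by the given state. Lemma 3 extends the state to the whole branch. □

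### 3.3 A local-global criterion

A solution of (4) has two tails, and their generating series need not converge at any common point. We describe the tails by two rational functions.

**Definition 2** *A germ at $t>0$ is a pair $(R^+,R^-)$ of vectors in $\mathbb R(s)^m$, with poles of order at most $m+1$ at $t$, such that $P(R^++R^-)=0$ and $PR^+$ is regular at $t$.*

**Definition 3** *A profile $(J,\alpha,\beta)$ consists of an index set $J$ and thresholds $\alpha_i,\beta_i\in(0,\infty)$, $i\in J$. It is valid iff, at every $t>0$, there is a germ that vanishes outside $J$ and satisfies, for all $i\in J$:*

- **(g1)** *$R_i^+$ is regular at $t$ if $t<\alpha_i$, and $R_i^+(t^-)=+\infty$ if $t=\alpha_i$;*
- **(g2)** *$R_i^-$ is regular at $t$ if $t>\beta_i$, and $R_i^-(t^+)=+\infty$ if $t=\beta_i$;*
- **(g3)** *$R_i^+(t)+R_i^-(t)>0$ if $\beta_i<t<\alpha_i$.*

Intuitively, $w_i(n)$ behaves like $\alpha_i^{-n}$ towards $+\infty$ and like $\beta_i^{-n}$ towards $-\infty$. Condition (g3) asks its generating function to be positive wherever both tails converge. Germs at different points are unrelated, and $\beta_i\ge\alpha_i$ is allowed.

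The *support* of $w$ is the set of its coordinates that are not identically zero.

**Theorem 3** *For $J\subseteq\{1,\dots,m\}$, the following are equivalent.*

1. *Equation (4) has a nonnegative solution with support $J$.*
2. *Some profile $(J,\alpha,\beta)$ is valid.*
3. *Equation (4) has a solution with support $J$, everywhere positive on the coordinates in $J$, that equals an exponential polynomial with positive bases near $+\infty$ and another one near $-\infty$.*

Clearly 3 implies 1. For the other implications, we delete the columns outside $J$ and assume $J=\{1,\dots,m\}$.

#### 3.3.1 From solutions to profiles

We need the following variant of Pringsheim's theorem, proved in the appendix.

**Lemma 4** *Let $t\ge0$. Let $W_i$, $i\in K$, be finitely many formal power series with nonnegative coefficients and $W_i(t)<\infty$. Let the $q_i$ be polynomials that are positive in $\mathbb F_{t^+}$. If $\sum_iq_iW_i$ is a polynomial, every $W_i$ has radius of convergence greater than $t$.*

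The next lemma treats one tail. It plays the part of the one-sided witnesses of [6], but it also preserves the right-hand side through which the two tails are coupled.

**Lemma 5** *Let $b$ be a real vector, and let $PW=b$ for a vector $W$ of power series whose coefficients are all positive. Then there is an $\alpha\in(0,\infty)^m$ such that, for every $t>0$, the equation $PR=b$ has a rational solution with poles of order at most $m+1$ at $t$ and*

$$0<R_i(t)<\infty\ \text{ if } t<\alpha_i,\qquad R_i(t^-)=+\infty\ \text{ if } t=\alpha_i. \tag{5}$$

**Proof.** Let $\rho_i\in[0,\infty]$ be the radius of convergence of $W_i$, and let $E$ be the set of finite values among the $\rho_i$.

*Step 1.* For each $t\ge0$ we find a rational solution $R^t$ with the following property. Whenever $\rho_i\ge t$, the coordinate $R_i^t$ is regular and positive at $t$ if $W_i(t)<\infty$, and $R_i^t(t^-)=+\infty$ otherwise.

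For $t=0$, the system $PR=b$, $w(0)\le R\le2w(0)$ is solved by $W$ in the ordered extension $\mathbb R((s))$ of $\mathbb F_{0^+}$. So it has a rational solution.

For $t>0$, let $I=\{i:\rho_i\ge t\}$. Gaussian elimination of the other coordinates gives equations $P'R_I=b'$, with polynomial coefficients, that describe the projection of the solution set over both $\mathbb R(s)$ and $\mathbb R((s))$. They hold formally for $W_I$, hence numerically for $0<s<t$. For $i\in I$, add the inequalities

$$w_i(0)\le R_i\le W_i(t)\ \text{ if } W_i(t)<\infty,\qquad R_i\ge\tau\ \text{ otherwise}.$$

For each real $\tau$, the vector $W_I(s)$ solves this system when $s$ is close to $t$ from the left. So the system is solvable in $\mathbb F_{t^-}$. The set of all $\tau\in\mathbb F_{t^-}$ for which it is solvable is a polyhedron containing $\mathbb R$. It is either unbounded above or has a largest element. In both cases it contains a $\tau$ with $\tau(t^-)=+\infty$, which gives $R^t$.

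*Step 2.* For $\rho\in E$, apply (F1) in $\mathbb F_{\rho^+}$ to $I_\rho=\{i:W_i(\rho)<\infty\}$, and call $H^\rho$ the resulting kernel vector. Since $\sum_iq_iW_i=yb$ is a polynomial, lemma 4 gives $\rho_i>\rho$ whenever $q_i\ne0$. So $H_i^\rho$ is positive in $\mathbb F_{\rho^+}$ for every $i\in I_\rho$ with $\rho_i=\rho$.

Apply (F1) also in $\mathbb F_\infty$ to $\{i:\rho_i=\infty\}$, obtaining $H^\infty$. These $W_i(s)$ grow faster than any polynomial, so $\sum_iq_iW_i=yb$ forces $q=0$. Hence $H_i^\infty$ is positive for large $s$ whenever $\rho_i=\infty$.

*Step 3.* Choose $\varepsilon>0$ so small that, for each $\rho\in E$, the interval $(\rho,\rho+\varepsilon]$ misses $E$, and the following holds on it for all $i\in I_\rho$: the function $R_i^\rho$ is regular and positive, and $H_i^\rho$ is positive or identically zero. Choose $T$ to the right of all these intervals, with $H_i^\infty(T)>0$ whenever $\rho_i=\infty$. Define $\alpha_i$ as the least of the following numbers:

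- $\rho_i$, if $\rho_i<\infty$ and $W_i(\rho_i)=\infty$;
- $\rho+\varepsilon$, for each $\rho\in E$ with $i\in I_\rho$ and $H_i^\rho\neq0$;
- $T$, if $\rho_i=\infty$.

By step 2 the list is nonempty, and $0<\alpha_i\le\rho_i+\varepsilon$. Fix $t>0$. Condition (5) concerns only the indexes with $\alpha_i\ge t$, which we call active.

Suppose $t\in(\rho,\rho+\varepsilon]$ with $\rho\in E$. Every active index then lies in $I_\rho$. If $t<\rho+\varepsilon$, no threshold equals $t$, and $R^\rho$ satisfies (5). If $t=\rho+\varepsilon$, an active index has $\alpha_i=t$ exactly when $H_i^\rho\ne0$, so $R^\rho+H^\rho/(t-s)$ satisfies (5).

Otherwise every active index has $\rho_i\ge t$. If $t\ne T$, it has $\alpha_i=t$ exactly when $W_i(t)=\infty$, so $R^t$ satisfies (5). If $t=T$, take $R^T+H^\infty/(T-s)$.

*Step 4.* It remains to bound the poles. For some real $c>0$, the solution just found satisfies, in $\mathbb F_{t^-}$,

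$$PR=b,\qquad c\le R_i\le1/c\ \ (t<\alpha_i),\qquad R_i\ge c/(t-s)\ \ (t=\alpha_i).$$

These conditions imply (5). A minimal face of this polyhedron is an affine space, defined by turning some inequalities into equations. Cramer's rule gives a point of it whose denominator is a polynomial of degree at most $m$, and whose numerators have at most a simple pole at $t$. □

**Proof of theorem 3, 1 ⇒ 2.** Replace $w$ by $\sum_{k\in\mathbb Z}\varepsilon_kw(\cdot+k)$, with $\varepsilon_k>0$ decreasing fast enough for pointwise convergence. We may thus assume that $w$ is everywhere positive. With $b=Aw(0)$,

$$(A+sB)\sum_{n\ge0}w(n)s^n=b,\qquad (B+sA)\sum_{n\ge0}w(-1-n)s^n=-b.$$

Lemma 5 gives thresholds $\alpha$ and $\tilde\alpha$ for these two equations. Set $\beta_i=1/\tilde\alpha_i$. For $t>0$, let $R^+$ be the solution of the first equation provided at $t$, and $\tilde R$ the solution of the second provided at $1/t$. Then $R^-(s)=s^{-1}\tilde R(1/s)$ satisfies $PR^-=-b$. So $(R^+,R^-)$ is a germ, and (5) gives (g1), (g2) and (g3). □

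#### 3.3.2 From profiles to solutions

Call $v:\mathbb Z\to\mathbb R^m$ *almost positive* if $v(n)>0$ for all but finitely many $n$. Then $v_i[t]=\sum_nv_i(n)t^n$ is well defined in $(-\infty,+\infty]$ for every $t>0$.

**Lemma 6** *Assume that, for each $t>0$, an almost positive sequence $v^t$ is given with $v_i^t[t]>0$ for all $i$. Then some finite nonnegative combination of shifts of the $v^t$ is everywhere positive.*

**Proof.** Truncate $v^t$ to a large window $[-L,L]$. This gives a vector $f^t$ of Laurent polynomials with positive extreme coefficients, such that $f^t(t)>0$ and $v^t-f^t$ has nonnegative coefficients. The open set $U_t=\{s>0:f^t(s)>0\}$ contains $t$, and contains all sufficiently small and all sufficiently large $s$. So finitely many sets $U_{t_j}$ cover $(0,\infty)$, and outside some compact interval all the $f^{t_j}$ are positive.

On that interval, take a continuous partition of unity $(\phi_j)$ subordinate to the cover. Then $\sum_j\phi_jf^{t_j}>0$ there. Approximate $\sqrt{\phi_j}$ uniformly by a polynomial $g_j$, and let $p_j=g_j^2+\delta$ with $\delta>0$ small. The $p_j$ and all coordinates of $f=\sum_jp_jf^{t_j}$ are now positive on $(0,\infty)$.

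By (F3), for large $M$ the $(1+s)^Mp_j$ and $(1+s)^Mf$ have nonnegative coefficients. Hence

$$(1+s)^M\sum_jp_jv^{t_j}=(1+s)^Mf+\sum_j(1+s)^Mp_j\,(v^{t_j}-f^{t_j})$$

is nonnegative and almost positive. A further power of $1+s$ removes its finitely many zeros. □

**Proof of theorem 3, 2 ⇒ 3.** For each $t$, take a germ given by the profile. Multiply it by a polynomial equal to $1$ at $t$ that cancels all its poles other than $t$. This preserves (g1), (g2) and (g3), and makes $PR^+=-PR^-$ a polynomial. Expand $R^+$ at $0$ and $R^-$ at $\infty$. The sum of the two expansions is a solution $w^t$ of (4), of arbitrary sign.

Near each end, $w_i^t(n)$ is $t^{-n}$ times a polynomial in $n$. By (g1), near $+\infty$ it is zero if $t<\alpha_i$ and positive if $t=\alpha_i$. If $t>\alpha_i$ it is $o(\alpha_i^{-n})$. Condition (g2) gives the symmetric statements near $-\infty$.

Let $v$ be the sum of the $w^t$ over the finitely many thresholds $t$. For any $t>0$ and $\kappa\ge0$, the solution $v^t=v+\kappa w^t$ is almost positive. Its coordinate $i$ is at least a positive multiple of $\alpha_i^{-n}$ near $+\infty$, and of $\beta_i^{-n}$ near $-\infty$. So $v_i^t[t]=+\infty$ unless $\beta_i<t<\alpha_i$.

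In the remaining case $v_i[t]$ is finite, and $w_i^t$ is the polynomial $R_i^++R_i^-$, which is positive at $t$ by (g3). Thus $v_i^t[t]>0$ for all $i$ when $\kappa$ is large. Lemma 6 gives a positive solution, and its tails have the stated form. □

### 3.4 Decision algorithm

Nonnegative solutions of (4) can be added, so they have a largest support $J^\star$. By theorem 2, the system survives iff $1\in J^\star$. We compute $J^\star$ in polynomial time with an NP oracle.

**Finite description of germs.** Let $u=s-t$. By moving the regular part of $R^-$ into $R^+$, we may assume that $R^-$ equals its polar part at $t$. Retain the coefficients of $u^{-m-1},\dots,u^m$ in $R^+$, and those of $u^{-m-1},\dots,u^{-1}$ in $R^-$. They satisfy

$$PR^+=O(1),\qquad P(R^++R^-)=O(u^{m+1}). \tag{6}$$

Conversely, by (F2), a solution of (6) that vanishes outside $J$ becomes a germ vanishing outside $J$ after an $O(u)$ correction of $R^+$. This correction changes neither polar nor constant terms.

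Since $P=P(t)+uB$, (6) is a linear system $L(t)r=0$ of polynomial size, whose entries are integer polynomials in $t$ of degree at most one. Conditions (g1), (g2) and (g3) depend only on the signs of the entries of $r$ and on the position of $t$ among the thresholds.

**Finite set of thresholds.** Let $\Theta$ be the set of positive roots of the nonzero minors of $L(t)$. The signs of the minors of a matrix determine the sign vectors of its kernel. These sign vectors are therefore constant on each interval of $(0,\infty)\setminus\Theta$. So an increasing bijection of $(0,\infty)$ that fixes $\Theta$ maps valid profiles to valid profiles.

Let $\Omega$ be the set of positive roots of all nonzero integer polynomials whose degree and coefficient lengths are at most $D$. By the usual root bounds and separation bounds [14], there is a $D$, polynomial in the input size, for which $\Omega$ contains $\Theta$ and $2m$ rationals in each interval of $(0,\infty)\setminus\Theta$. Hence $J^\star$ has a valid profile with thresholds in $\Omega$.

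Elements $t$ of $\Omega$ have descriptions of polynomial size. They can be compared, and the sign at $t$ of an integer polynomial can be found, in polynomial time [14]. By Cramer's rule and Farkas' lemma, both feasibility and infeasibility of a linear program over $\mathbb Q(t)$ have certificates of polynomial size.

**The greatest weak profile.** Call a profile *weak* if its thresholds lie in $\Omega$ and it satisfies definition 3 without (g3). The zero germ works when $t$ is not a threshold, so being weak is an NP property.

Order profiles by letting $J$ grow, $\alpha$ decrease and $\beta$ increase. The least upper bound of two weak profiles is weak, as one sees by adding their germs. So for any $J_0$ there is a greatest weak profile with $J\subseteq J_0$. It is computable with polynomially many NP queries. For each $i$, ask whether it belongs to some such profile, locate the extreme $\alpha_i$ and $\beta_i$ by bisection, and recover their descriptions bit by bit.

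**Blocked indexes.** Given a weak profile, let $\mathcal K_t$ be the convex cone of germs at $t$ that vanish outside $J$ and satisfy the following relaxed conditions. In (g1) and (g2), a coordinate may also be regular at its threshold. In (g3), $>$ is replaced by $\ge$. Call $i\in J$ *blocked* if, for some $t\in(\beta_i,\alpha_i)$, the value $R_i^+(t)+R_i^-(t)$ is zero on all of $\mathcal K_t$.

**Lemma 7** *Given a weak profile, the property that $i$ is blocked is in NP.*

**Proof.** The condition on $t$ is constant on each interval of $(0,\infty)\setminus\Omega$. So we may guess $t$ in $\Omega$, or as a rational of polynomial size.

The cone $\mathcal K_t$ is defined by linear equations, non-strict inequalities, and conditions of one further type: the first nonzero entry, if any, of a list of suitably signed polar coefficients is positive. Replace each such condition by nonnegativity of the first entry of its list. This gives a polyhedral cone containing $\mathcal K_t$. If some first entry vanishes on the whole cone, set it to zero, delete it from its list, and require the next entry to be nonnegative. The new cone still contains $\mathcal K_t$.

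After polynomially many steps, every remaining first entry is positive on the relative interior of the cone, and this relative interior lies in $\mathcal K_t$. A linear form then vanishes on $\mathcal K_t$ iff it vanishes on the final cone. Each test in this procedure is a linear program over $\mathbb Q(t)$, whose answer can be guessed together with its certificate. □

**Algorithm B**

1. Initialization: $J_0=\{1,\dots,m\}$.
2. Compute the greatest weak profile $(J,\alpha,\beta)$ with $J\subseteq J_0$. If some $i\in J$ is blocked, set $J_0:=J\setminus\{i\}$ and repeat this step.
3. Termination: return $J$.

**Theorem 4** *Algorithm B returns $J^\star$, in polynomial time with an NP oracle.*

**Proof.** Step 2 runs at most $m+1$ times, which gives the time bound. We show that it preserves $J^\star\subseteq J_0$.

Take a valid profile $(J^\star,\alpha^\star,\beta^\star)$ with thresholds in $\Omega$. It is weak, so $J^\star\subseteq J$, and $\alpha_i\le\alpha_i^\star$, $\beta_i\ge\beta_i^\star$ for $i\in J^\star$. Its germ at $t$ therefore lies in $\mathcal K_t$. That germ has a positive value at every $i\in J^\star$ with $\beta_i<t<\alpha_i$. So no index of $J^\star$ is blocked.

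At termination no index is blocked. For each $t$, a sum of elements of $\mathcal K_t$ then satisfies (g3). Adding a small positive multiple of the germ supplied by the weak profile gives (g1) and (g2) as well. The profile is thus valid, and $J\subseteq J^\star$ by theorem 3. □

### 3.5 Hardness

We reduce from the following $\mathrm{P^{NP}}$-complete problem, due to Krentel [15]. The input is a formula $\varphi$ in conjunctive normal form on $x_1,\dots,x_k$, together with one of its variables $x_*$. The question is whether $\varphi$ is satisfiable and $x_*$ is true in its lexicographically greatest satisfying assignment. Auxiliary variables needed to reach the normal form are taken least significant. We number the variables so that the lexicographic order is that of the *weight* $\ell(x)=\sum_i3^ix_i$.

The first lemma adapts the construction of [10].

**Lemma 8** *For a formula $\psi$ in conjunctive normal form and $\theta\in\{1,2\}$, there is a polygon $\Gamma\subset[1,3^{k+1})\times\mathbb R$, possibly empty, that is the projection of a polytope computable in polynomial time and has the following property. Every $(\xi,\eta)\in\Gamma$ satisfies $\eta\ge\xi^2$, and $(\xi,\xi^2)\in\Gamma$ iff $\xi-\theta$ is the weight of a satisfying assignment of $\psi$.*

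**Proof.** Take $x\in[0,1]^k$ such that the literals of each clause sum to at least $1$. Add variables $x_{ii}=x_i$ and, for $i\ne j$, variables $x_{ij}$ with $\max(0,x_i+x_j-1)\le x_{ij}\le\min(x_i,x_j)$. Set

$$\xi=\theta+\ell(x),\qquad \eta=\theta^2+2\theta\ell(x)+\sum_{i,j}3^{i+j}x_{ij}.$$

For $j<i$, both $x_{ij}-x_ix_j$ and $x_{ji}-x_ix_j$ are at least $-\min\big(x_ix_j,(1-x_i)(1-x_j)\big)\ge-x_i(1-x_i)$. Hence

$$\eta-\xi^2\ \ge\ \sum_i3^i\Big(3^i-2\sum_{j<i}3^j\Big)x_i(1-x_i)=\sum_i3^{i+1}x_i(1-x_i).$$

So $\eta\ge\xi^2$, and equality forces $x$ to be Boolean. Conversely, a Boolean $x$ forces $x_{ij}=x_ix_j$, and then $\eta=\xi^2$. □

**Theorem 5** *The existence of a real solution to (1), for rational data, is $\mathrm{P^{NP}}$-hard.*

**Proof.** Let $\Gamma_1$ be the polygon of $\varphi$ with $\theta=1$, and $\Gamma_2$ that of $\varphi\wedge x_*$ with $\theta=2$. Let $\mathcal C_j\subset\mathbb R^3$ be the cone generated by $\{1\}\times\Gamma_j$, and let $\Lambda=3^{k+1}$. Both $\mathcal C_2$ and, by Farkas' lemma, the dual cone $\mathcal C_1^*$ are projections of polyhedra of polynomial size. Consider (3) together with the following constraints, for all $n\in\mathbb Z$:

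$$\begin{gathered}
(a(n),a(n+1),a(n+2))\in\mathcal C_2,\qquad e(n+1)=\Lambda e(n),\\
y(n)\in\mathcal C_1^*,\qquad \|y(n)\|_\infty\le\min(a(n),e(n)),\\
g(n)=-y_0(n)-y_1(n+1)-y_2(n+2)\ \ge\ 0,\\
z(n+1)-2z(n)+z(n-1)\ \le\ g(n).
\end{gathered}\tag{7}$$

When the sums converge absolutely,

$$\sum_ng(n)\lambda^{-n}=-\sum_n\lambda^{-n}\langle y(n),(1,\lambda,\lambda^2)\rangle. \tag{8}$$

Assume the system has a solution. By example 1, $g\not\equiv0$, so $y\not\equiv0$ and $a\not\equiv0$. Membership in $\mathcal C_2$ then makes $a$ everywhere positive. The ratios $r_n=a(n+1)/a(n)$ satisfy $(r_n,r_nr_{n+1})\in\Gamma_2$. By lemma 8 they are nondecreasing and tend to a limit $\nu$ with $(\nu,\nu^2)\in\Gamma_2$. So $\nu-2$ is the weight of an assignment satisfying $\varphi\wedge x_*$, and $a(n)\le a(0)\nu^n$ for $n\ge0$.

Suppose $\varphi$ had a satisfying assignment of larger weight $\ell$. Weights are multiples of $3$, so $\lambda=1+\ell$ lies in $(\nu,\Lambda)$, and the sums in (8) converge absolutely. The left side is positive. The right side is nonpositive, because $(1,\lambda,\lambda^2)\in\mathcal C_1$. This contradiction shows that the greatest satisfying assignment makes $x_*$ true.

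Conversely, assume it does, and let $\nu$ be its weight plus $2$. For $\lambda\in[\nu,\Lambda]$ we have $(\lambda,\lambda^2)\notin\Gamma_1$. So some linear form $y^\lambda\in\mathbb R^3$ is positive on $\{1\}\times\Gamma_1$ and negative at $(1,\lambda,\lambda^2)$.

To a sequence $y$, associate the sequence $\Phi(y)$ whose coordinates are $g(n)$ and the $\langle y(n),(1,p)\rangle$, for $p$ a vertex of $\Gamma_1$. The map $\Phi$ is linear and commutes with shifts. Let $\bar y(n)=\nu^ny^\nu$ for $n\ge0$, and $\bar y(n)=\Lambda^ny^\Lambda$ for $n<0$. Then $\Phi(\bar y)$ is almost positive, and all its sums at $t=1/\lambda$ are $+\infty$ unless $\nu<\lambda<\Lambda$. For such $\lambda$, adding a large multiple of $y^\lambda$ to $\bar y(0)$ makes all these sums positive, by (8).

Lemma 6 now gives a sequence $y$ with $y(n)\in\mathcal C_1^*$, $g>0$, and $\|y(n)\|_\infty\le\kappa\min(\nu^n,\Lambda^n)$ for some $\kappa$. Scale it so that $g(0)\ge2$. Together with $a(n)=\kappa\nu^n$, $e(n)=\kappa\Lambda^n$, $h(n)=n$ and $z(n)=|n|$, it solves (3) and (7). □

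Theorems 2, 4 and 5, with lemma 2, prove case 2 and the last sentence of theorem 1.

**Remark.** The difficulty comes from unbounded components. If all components are bounded, averaging an unrolled solution over long intervals gives a constant one in the limit, as in [5]. With one cycle, such a system therefore survives iff it has a solution itself.

## 4 Systems with several cycles

With two cycles the covering tree branches, and averaging fails even for bounded components.

We use the emptiness problem for probabilistic automata on two letters. Its input consists of rational stochastic matrices $M_1,M_2$ of size $d$, a rational probability row vector $\pi$, a column $f\in\{0,1\}^d$ and a rational $\theta\in[0,1]$. It is undecidable [16] whether

$$\pi M_{j_1}\cdots M_{j_n}f\le\theta\qquad\text{for all words } j_1\dots j_n. \tag{9}$$

The constraints (2) are the same at every vertex, so they cannot designate a starting point for the automaton. We use an extra generator to force approximate starting points. The state is $(p,r,h)\in[0,1]^d\times[0,1]^2$. On the free group with generators $c_0,c_1,c_2$, impose at every $g$

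$$\max\big(r(g),\ \|p(g)-\pi\|_\infty\big)\le h(gc_0)-h(g),\qquad p(g)f\le\theta+r(g), \tag{10}$$

$$r(gc_j)\le r(g),\qquad \|p(gc_j)-p(g)M_j\|_\infty\le r(g),\qquad j=1,2. \tag{11}$$

**Lemma 9** *Constraints (10) and (11) have a solution iff (9) holds.*

**Proof.** In a solution, $h$ is bounded and nondecreasing along $1,c_0,c_0^2,\dots$, so its increments tend to $0$. By (10), for every $\delta>0$ there is a $g$ with $r(g)\le\delta$ and $\|p(g)-\pi\|_\infty\le\delta$. Fix a word, and let $g'=gc_{j_1}\cdots c_{j_n}$. By (11), $r(g')\le\delta$ and $p(g')=\pi M_{j_1}\cdots M_{j_n}+O(\delta)$. Apply the second inequality of (10) at $g'$ and let $\delta\to0$. This gives (9).

Conversely, assume (9), and write group elements as reduced words. Let $h(g)=1$ if $g$ ends with $c_0$, and $h(g)=0$ otherwise. The increment $h(gc_0)-h(g)$ is $0$ if $g$ ends with $c_0^{\pm1}$, and $1$ otherwise.

If $g=g'c_{j_1}\cdots c_{j_n}$, where $g'$ ends with $c_0^{\pm1}$, $n\ge0$ and all $j_l\in\{1,2\}$, set $r(g)=0$ and $p(g)=\pi M_{j_1}\cdots M_{j_n}$. Elsewhere set $r(g)=1$ and $p(g)=\pi$. The first inequality of (10) holds, since $r=0$ and $p=\pi$ wherever the increment is $0$. The other constraints hold by construction and by (9) where $r(g)=0$. They hold where $r(g)=1$ because every $p(g)$ is a probability vector. □

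**Proof of theorem 1, case 3.** Write (10) and (11) as $(x(g),x(gc_j))\in Q_j$, $j=0,1,2$. On the free group with two generators $a,b$, take states $(X_0,X_1,X_2)$ and impose

$$X_{j+1}(gb)=X_j(g)\quad(j=0,1),\qquad (X_j(g),X_j(ga))\in Q_j\quad(j=0,1,2).$$

The first condition says that $X_j(g)=X_0(gb^{-j})$. The second then says that $(X_0(g),X_0(gc_j))\in Q_j$ for all $g$, with $c_j=b^jab^{-j}$. These three elements freely generate a subgroup, and the constraints split over its cosets. By lemma 9, they are solvable iff (9) holds.

If $\gamma>2$, impose only the bounds $0$ and $1$ along the other generators. Lemma 2 realizes the result on $\mathcal G$ with all variables in $[0,1]$. By lemma 1, this system survives iff (9) holds. □

## 5 Conclusion

For non-strict rational linear inequalities on real variables, the number of cycles of the communication graph determines how hard it is to tell whether the turbo algorithm has a nonempty limit. The problem is polynomial with no cycle, $\mathrm{P^{NP}}$-complete with one, and undecidable with more. With one cycle, solvability of the unrolled system reduces to a family of finite linear problems indexed by a positive real number. A solution can always be chosen to consist of two exponential polynomial tails and a finite middle part. We have not treated rational or integer variables. For unbounded components on several cycles, we have not determined whether survival implies the existence of an unrolled solution.

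## A Proof of lemma 4

Let $p=\sum_iq_iW_i$, and write $q_i(t+u)=u^{k_i}g_i(u)$ with $g_i(0)>0$. Let

$$c_{i,j}=\sum_{n\ge j}\binom njw_i(n)t^{n-j}\in[0,\infty]$$

be the Taylor coefficients of $W_i$ at $t$. Put $a_{i,l}=c_{i,l-k_i}$, with $a_{i,l}=0$ for $l<k_i$, and $T_{i,M}(u)=\sum_{l<M}a_{i,l}u^l$. We claim that all the $a_{i,l}$ are finite and that, for every $M$,

$$p(t+u)\equiv\sum_ig_i(u)T_{i,M}(u)\pmod{u^M}. \tag{12}$$

For $t=0$ this is the assumed formal identity. For $t>0$ we use induction on $M$, the case $M=0$ being empty. Assume that the $a_{i,l}$ with $l<M$ are finite and that (12) holds. For small $u<0$, set

$$E_i(u)=\frac{u^{k_i}W_i(t+u)-T_{i,M}(u)}{u^M}.$$

Then $E_i(u)\to a_{i,M}$ as $u\uparrow0$. For $M\le k_i$ this follows from $W_i(t)<\infty$. For $j=M-k_i\ge1$, Taylor's formula gives $E_i(u)=W_i^{(j)}(\zeta)/j!$ with $t+u<\zeta<t$, and monotone convergence applies.

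By (12), $\sum_ig_iE_i=\big(p(t+u)-\sum_ig_iT_{i,M}\big)/u^M$ is a polynomial in $u$. Since $g_i(0)>0$ and $a_{i,M}\ge0$, every $a_{i,M}$ is finite, and

$$\sum_ig_i(0)\,a_{i,M}=[u^M]\Big(p(t+u)-\sum_ig_iT_{i,M}\Big). \tag{13}$$

This is (12) at order $M+1$, and the claim follows.

Let $A_M=\sum_ia_{i,M}$. Identity (13), which also holds for $t=0$, gives $A_M\le\kappa(1+A_0+\dots+A_{M-1})$ with $\kappa$ independent of $M$. Hence $A_M\le(1+\kappa)^{M+1}$. All terms being nonnegative, $W_i(t+u)=\sum_jc_{i,j}u^j<\infty$ for $0<u<1/(1+\kappa)$. □
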